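# A short complexity proof for the stochastic nested primal-dual method

Claude

*Autonomous unpublished manuscript*

**Abstract**

Jin and Wang proved that their stochastic nested primal-dual (STEP) method reaches an $\epsilon$-stationary point of a nonconvex constrained composition problem with $\mathcal O(\epsilon^{-4})$ iterations and $\mathcal O(\epsilon^{-6})$ samples. From a feasible start their bounds are $\mathcal O(\epsilon^{-3})$ and $\mathcal O(\epsilon^{-5})$. We give a short, self-contained proof of both statements, with the same algorithm, assumptions and parameters. The key observation is that the dual iterates are themselves of order $\epsilon$. They can therefore be counted as gradient error, which turns STEP into an inexact proximal gradient method for one fixed penalty function and removes the augmented Lagrangian from the analysis. A separate short argument shows that the better pair of bounds also holds from infeasible starts.

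**Keywords:** Composition optimization, nonconvex constraints, quadratic penalty, inexact proximal gradient, complexity

**Mathematics Subject Classification 2020:** 65K05, 90C15, 90C30, 90C60

## 1 Introduction

This paper concerns the constrained composition problem

$$\min_{x\in X}\ \Gamma(x)+\Lambda(x)\quad\text{s.t.}\quad g_i(x)\le 0,\quad i=1,\dots,m, \tag{1.1}$$

where $\Gamma=f\circ h$. The maps $f=\mathbb E_\xi[F(\cdot;\xi)]:\mathbb R^{\bar n}\to\mathbb R$ and $h=\mathbb E_\phi[H(\cdot;\phi)]:\mathbb R^n\to\mathbb R^{\bar n}$ are known only through samples, while $g=(g_1,\dots,g_m)^T$ is known exactly. All three are continuously differentiable, and none need be convex. The set $X\subseteq\mathbb R^n$ is closed and convex, and $\Lambda:\mathbb R^n\to\mathbb R$ is convex.

Wang, Fang and Liu [9] handled nested objectives by following the values of $h$ with a moving average. Jin and Wang [5] combined this device with a linearized augmented Lagrangian step and a damped dual step to obtain STEP. Their main result [5, Theorem 3.7] bounds its iteration and sample complexities, and their proof is the only one we know. It follows the augmented Lagrangian through both the primal and the dual update, adds a weighted tracking inequality, and deduces feasibility from stationarity.

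For objectives without nesting, related augmented Lagrangian methods are studied in [7, 8]. It is well recognized that such methods can be analyzed much like penalty methods when the multipliers stay bounded; see [1, Section 4.1] and [2, Remark 2.3]. Alacaoglu and Wright [1] start from a crude bound on the constraint violation and improve it through a regularity condition. The work closest to our argument is that of Lu, Mei and Xiao [6]. They view a stochastic penalty method as an inexact projected gradient method for the feasibility problem, and they establish feasibility before stationarity. Curtis, Guo and Robinson [3] show that penalty multiplier estimates stay bounded in expectation even with stochastic constraints. The methods in [1, 3, 6] allow infeasible starts and use increasing penalty parameters.

### 1.1 Contributions

We prove [5, Theorem 3.7] in full as Theorem 3.3 below, without invoking any lemma of [5]. Boundedness of the dual iterates is not enough to discard them, since a bounded gradient error need not be small. We show that they are $\mathcal O(1/\beta)$, where $\beta$ is the penalty parameter. This is the size of the sampling error already present, so they can be absorbed into it. Table 1 lists the effect on the proof.

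| | Proof in [5] | Present proof |
|---|---|---|
| Descent function | augmented Lagrangian, changing with $z^k$ | one fixed quadratic penalty |
| Dual sequence | bounds on size and increments, and a case analysis of each dual step | one inequality, (3.6) |
| Tracking error | weighted recursion with an extra tuning parameter | two linear inequalities between norms |
| Complementary slackness | separate estimates for each sign of $g_i$ | one identity |
| Two parameter settings | one proved, the other by analogy | proved together |

*Table 1: Ingredients of the two proofs.*

Several ingredients are borrowed, and we reprove each of them. Lemma 3.1 is the standard estimate for an inexact proximal gradient step; compare [4]. Recursion (3.9) is the moving-average estimate of [9]. The splitting of the sampling error and the use of the nonsingularity condition are as in [5]. Treating feasibility first follows [1, 6].

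We also prove that STEP attains $\mathcal O(\epsilon^{-3})$ iterations and $\mathcal O(\epsilon^{-5})$ samples from any initial point in $X$ (Theorem 4.1). In [5] this is achieved by adding a preliminary feasibility phase. The proof of the main theorem does not depend on this extension.

### 1.2 Notations and organization

The symbol $\|\cdot\|$ is the Euclidean or spectral norm, $[\cdot]_+$ the componentwise positive part, $\odot$ the componentwise product, $\mathbf d$ the distance, and $\mathcal N_X$ the normal cone. The Jacobians of $h$ and $g$ are $\nabla h$ and $\nabla g$. For random vectors $a^0,\dots,a^K$ we use the norms

$$\|a^k\|_{L^2}:=\big(\mathbb E\|a^k\|^2\big)^{1/2},\qquad \|a\|_{\rm av}:=\Big(\frac1{K+1}\sum_{k=0}^K\mathbb E\|a^k\|^2\Big)^{1/2}.$$

Constants in $\mathcal O(\cdot)$ and $\Theta(\cdot)$ may depend on the problem data and on the inputs $x^0,y^0,\rho$ below, but never on $K$, $k$ or $\epsilon$.

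Section 2 recalls the method, Section 3 proves the main theorem, and Section 4 gives the extension. Section 5 concludes.

## 2 Algorithm description

We state the method of [5] with the batch sizes and dual step of its complexity theorem already inserted. All samples and the index $R$ are drawn independently.

**Algorithm 2.1 (STEP).**

**Input:** $x^0\in X$, $y^0\in\mathbb R^{\bar n}$, $z^0=\mathbf 0$, an integer $K\ge1$, and positive numbers $\alpha,\eta,\beta,\rho$ with $\eta\le1$ and $\rho/K\le\beta$.

For $k=0,\dots,K$:

1. Let $\hat h^k$ be the mean of $\lceil\beta\rceil$ samples of $H(x^k;\phi)$. Set $y^{k+1}=(1-\eta)y^k+\eta\hat h^k$.
2. Let $A^k$ and $b^k$ be the means of $\lceil\beta^2\rceil$ samples of $\nabla H(x^k;\phi)$ and of $\nabla F(y^{k+1};\xi)$, respectively. Set
$$S^k=(A^k)^Tb^k+\nabla g(x^k)^T[\beta g(x^k)+z^k]_+.$$
3. Set $x^{k+1}=\operatorname{argmin}_{x\in X}\big\{\langle S^k,x\rangle+\frac1{2\alpha}\|x-x^k\|^2+\Lambda(x)\big\}$.
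4. Set $z^{k+1}=z^k+\frac\rho K\max\big(-z^k/\beta,\ g(x^{k+1})\big)$.

**Output:** $x^{R+1}$ and $\bar z=[\beta g(x^{R+1})+z^{R+1}]_+$, with $R$ uniform on $\{1,\dots,K\}$.

**Definition 2.1.** A random point $x\in X$ is *$\epsilon$-stationary* for (1.1) if there is a random $z\in\mathbb R^m_+$ such that each of

$$\mathbf d\big(\nabla\Gamma(x)+\partial\Lambda(x)+\nabla g(x)^Tz+\mathcal N_X(x),\mathbf 0\big),\qquad \|[g(x)]_+\|,\qquad \|z\odot g(x)\| \tag{2.1}$$

has expectation at most $\epsilon$.

## 3 Theoretical analysis

### 3.1 Preliminaries

The four assumptions of [5] are in force from now on. Their constants do not depend on $K$ and, apart from $C^*$, are positive.

**Assumption 3.1.** $\Gamma+\Lambda\ge C^*$ on $X$. The maps $f,\nabla f,h,\nabla h,g_i,\nabla g_i$ are Lipschitz with respective constants $L_{f,0},L_{f,1},L_{h,0},L_{h,1},L_{g,0},L_{g,1}$. The sample functions are almost surely differentiable.

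**Assumption 3.2.** At every iterate, $[g_i(x^k)]_+\le G$ for all $i$, and the elements of $\partial\Lambda(x^k)$ have norm at most $G_\Lambda$.

**Assumption 3.3.** At every point, $\nabla F$, $H$ and $\nabla H$ are unbiased for $\nabla f$, $h$ and $\nabla h$, with variances at most $\sigma_f^2$, $\sigma_{h,0}^2$ and $\sigma_{h,1}^2$. (We measure the last variance in the Frobenius norm. Another norm only changes $\sigma_{h,1}$.)

**Assumption 3.4 (Nonsingularity).** For $x=x^1,\dots,x^{K+1}$,
$$\nu\|[g(x)]_+\|\le\mathbf d\big(\nabla g(x)^T[g(x)]_++\mathcal N_X(x),\mathbf 0\big).$$

Put
$$L_f=L_{h,0}L_{f,1},\quad L_\Gamma=L_{h,0}^2L_{f,1}+L_{f,0}L_{h,1},\quad L_p=m(L_{g,0}^2+GL_{g,1}),\quad M=\max(L_f^2,8L_{h,0}^2).$$
Throughout we use the parameters of [5]: $\rho$ is fixed, $\beta=K^{1/4}$ or $\beta=K^{1/3}$, and
$$\alpha^{-1}=\max\big\{2M,\ 2L_\Gamma+2\beta L_p+4mG\rho L_{g,1}+(12+L_{f,1}^2)L_{h,0}^2\big\},\qquad \eta=2\alpha M.$$
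Since $2M\ge L_f^2+8L_{h,0}^2\ge4L_fL_{h,0}$, they satisfy

$$\alpha(L_\Gamma+\beta L_p)\le\tfrac12,\qquad 4\alpha L_fL_{h,0}\le\eta\le1,\qquad \alpha,\eta=\Theta(\beta^{-1}),\qquad K\ge\beta^3\ge1. \tag{3.1}$$

Nothing else about $\alpha$ and $\eta$ will be used.

Define the penalty functions
$$p(x)=\tfrac12\|[g(x)]_+\|^2,\qquad Q=\Gamma+\beta p,\qquad \Phi=Q+\Lambda.$$
Then $\nabla p=\nabla g^T[g]_+$, and $\Phi\ge C^*$ on $X$. The scaled step, gradient error, tracking error and violation are
$$d^k=\frac{x^k-x^{k+1}}\alpha,\qquad e^k=S^k-\nabla Q(x^k),\qquad t^k=y^{k+1}-h(x^k),\qquad v^k=[g(x^{k+1})]_+.$$
Optimality in step 3 provides $u^k\in\partial\Lambda(x^{k+1})$ and $s^k\in\mathcal N_X(x^{k+1})$ with

$$d^k=\nabla Q(x^k)+e^k+u^k+s^k. \tag{3.2}$$

The vector $r^k:=\nabla Q(x^{k+1})+u^k+s^k$ is a stationarity residual for $\Phi$ at $x^{k+1}$. The first lemma controls $d^k$ and $r^k$ by the gradient error.

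**Lemma 3.1.** *For $k=0,\dots,K$,*

$$\|r^k\|\le\tfrac32\|d^k\|+\|e^k\|,\qquad \|d^k\|^2\le\tfrac2\alpha\big(\Phi(x^k)-\Phi(x^{k+1})\big)+2\|e^k\|^2. \tag{3.3}$$

*Proof.* The product $\nabla\Gamma=\nabla h^T(\nabla f\circ h)$ has bounded Lipschitz factors and is $L_\Gamma$-Lipschitz. For every $x$,
$$\nabla p(x)-\nabla p(x^k)=\sum_{i=1}^m\Big\{\big([g_i(x)]_+-[g_i(x^k)]_+\big)\nabla g_i(x)+[g_i(x^k)]_+\big(\nabla g_i(x)-\nabla g_i(x^k)\big)\Big\}$$
has norm at most $L_p\|x-x^k\|$. Hence $\|\nabla Q(x)-\nabla Q(x^k)\|\le\|x-x^k\|/(2\alpha)$ by (3.1). The first claim follows, because $r^k=\nabla Q(x^{k+1})-\nabla Q(x^k)+d^k-e^k$.

For the second, integrate the same bound along $[x^k,x^{k+1}]$, and use the convexity of $\Lambda$ and $\langle s^k,d^k\rangle\le0$:
$$\begin{aligned}\frac{\Phi(x^{k+1})-\Phi(x^k)}\alpha&\le-\langle\nabla Q(x^k)+u^k+s^k,d^k\rangle+\tfrac14\|d^k\|^2\\&=\langle e^k,d^k\rangle-\tfrac34\|d^k\|^2\ \le\ \|e^k\|^2-\tfrac12\|d^k\|^2.\qquad\square\end{aligned}$$

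Summing the second inequality in (3.3) gives

$$\|d\|_{\rm av}\le2\|e\|_{\rm av}+\delta,\qquad\text{where}\quad\delta^2:=\frac{2(\Phi(x^0)-C^*)}{\alpha K}=\mathcal O\Big(\frac{\beta+\beta^2p(x^0)}K\Big). \tag{3.4}$$

Next we bound the gradient error.

**Lemma 3.2.** *Let $Z=\max_{0\le k\le K+1}\|z^k\|$. Then $\|Z\|_{L^2}\le2\rho\|v\|_{\rm av}$. Moreover, for $k=0,\dots,K$,*

$$\|e^k\|_{L^2}=\mathcal O(1)\qquad\text{and}\qquad\|e^k\|_{L^2}\le L_f\|t^k\|_{L^2}+\mathcal O\big(\beta^{-1}+\|Z\|_{L^2}\big). \tag{3.5}$$

*Proof.* Since $z^0=\mathbf 0$ and $\rho/K\le\beta$, step 4 gives, by induction and componentwise,

$$\mathbf 0\le z^{k+1}\le z^k+\tfrac\rho Kv^k. \tag{3.6}$$

Thus $Z\le\frac\rho K\sum_{k=0}^K\|v^k\|$, and so $\|Z\|_{L^2}\le2\rho\|v\|_{\rm av}\le2\rho\sqrt m\,G$. Now write
$$\begin{aligned}e^k={}&\big(A^k-\nabla h(x^k)\big)^Tb^k+\nabla h(x^k)^T\big(b^k-\nabla f(y^{k+1})\big)\\&+\nabla h(x^k)^T\big(\nabla f(y^{k+1})-\nabla f(h(x^k))\big)\\&+\nabla g(x^k)^T\big([\beta g(x^k)+z^k]_+-[\beta g(x^k)]_+\big).\end{aligned}$$
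Given $x^k$ and $y^{k+1}$, the means $A^k$ and $b^k$ are independent, and each uses at least $\beta^2$ samples. So the first line has $L^2$ norm at most $[\sigma_{h,1}(L_{f,0}+\sigma_f)+L_{h,0}\sigma_f]/\beta$. The second line has norm at most $\min\{2L_{h,0}L_{f,0},\,L_f\|t^k\|\}$. The third has norm at most $\sqrt m\,L_{g,0}Z$. Both bounds in (3.5) follow. $\square$

### 3.2 Iteration and sample complexities

The crude first bound in (3.5) already gives feasibility at the required rate, and hence shows that the dual iterates are small.

**Theorem 3.1. (Feasibility)** *We have $\|v\|_{\rm av}=\mathcal O(\beta^{-1})$ and $\|Z\|_{L^2}=\mathcal O(\beta^{-1})$.*

*Proof.* Both $\|e\|_{\rm av}$ and $\delta$ are $\mathcal O(1)$. By (3.4) and (3.3), so are $\|d\|_{\rm av}$ and $\|r\|_{\rm av}$. Since $s^k/\beta\in\mathcal N_X(x^{k+1})$, Assumption 3.4 gives

$$\nu\beta\|v^k\|\le\|\beta\nabla p(x^{k+1})+s^k\|=\|r^k-\nabla\Gamma(x^{k+1})-u^k\|\le\|r^k\|+L_{h,0}L_{f,0}+G_\Lambda. \tag{3.7}$$

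Hence $\beta\|v\|_{\rm av}=\mathcal O(1)$, and Lemma 3.2 gives the bound on $Z$. $\square$

The second bound in (3.5) now reads

$$\|e^k\|_{L^2}\le L_f\|t^k\|_{L^2}+\mathcal O(\beta^{-1}), \tag{3.8}$$

so only the tracking error is left.

**Theorem 3.2. (Stationarity)** *We have $\|r\|_{\rm av}=\mathcal O(\delta+\beta^{-1})$.*

*Proof.* By step 1,
$$t^k=(1-\eta)\big(y^k-h(x^k)\big)+\eta\big(\hat h^k-h(x^k)\big).$$
Given the past, the last term has mean zero and variance at most $\eta^2\sigma_{h,0}^2/\beta$. In particular $\mathbb E\|t^0\|^2=\mathcal O(1)$. For $k\ge1$, (3.1) gives
$$\|y^k-h(x^k)\|\le\|t^{k-1}\|+\alpha L_{h,0}\|d^{k-1}\|\le\|t^{k-1}\|+\eta\,\frac{\|d^{k-1}\|}{4L_f}.$$
Using $((1-\eta)a+\eta b)^2\le(1-\eta)a^2+\eta b^2$, we obtain

$$\mathbb E\|t^k\|^2\le(1-\eta)\,\mathbb E\|t^{k-1}\|^2+\eta\,\frac{\mathbb E\|d^{k-1}\|^2}{16L_f^2}+\frac{\eta^2\sigma_{h,0}^2}\beta. \tag{3.9}$$

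All these moments are finite, since $\|d\|_{\rm av}=\mathcal O(1)$. Sum over $k=1,\dots,K$ and divide by $\eta(K+1)$:
$$\|t\|_{\rm av}^2\le\frac{\|d\|_{\rm av}^2}{16L_f^2}+\frac{\mathbb E\|t^0\|^2}{\eta K}+\frac{\eta\sigma_{h,0}^2}\beta=\frac{\|d\|_{\rm av}^2}{16L_f^2}+\mathcal O(\beta^{-2}).$$
Thus (3.8) and (3.4) give
$$\|e\|_{\rm av}\le\tfrac14\|d\|_{\rm av}+\mathcal O(\beta^{-1}),\qquad\|d\|_{\rm av}\le2\|e\|_{\rm av}+\delta.$$
Substituting one into the other shows that both norms are $\mathcal O(\delta+\beta^{-1})$. By (3.3), so is $\|r\|_{\rm av}$. $\square$

We can now prove the theorem of Jin and Wang.

**Theorem 3.3. (Iteration and sample complexities)** *Let Assumptions 3.1–3.4 hold, let the parameters be those of Section 3.1, and let $\epsilon\in(0,1]$. For suitable $K$, the output $x^{R+1}$ of STEP is $\epsilon$-stationary, with multiplier $\bar z$, at the following cost:*

*(a) $\mathcal O(\epsilon^{-4})$ iterations and $\mathcal O(\epsilon^{-6})$ samples, if $\beta=K^{1/4}$;*

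*(b) $\mathcal O(\epsilon^{-3})$ iterations and $\mathcal O(\epsilon^{-5})$ samples, if $\beta=K^{1/3}$ and $x^0$ is feasible.*

*Proof.* Write $x=x^{R+1}$. We have $\|\bar z-\beta v^R\|\le Z$, and
$$r^R+\nabla g(x)^T(\bar z-\beta v^R)\in\nabla\Gamma(x)+\partial\Lambda(x)+\nabla g(x)^T\bar z+\mathcal N_X(x).$$
Whenever $\bar z_i\ne0$ we have $\beta g_i(x)=\bar z_i-z_i^{R+1}$. Therefore
$$\beta\,\bar z\odot g(x)=\bar z\odot(\bar z-z^{R+1}).$$
So the three quantities in (2.1) at $(x,\bar z)$ are bounded, respectively, by

$$\|r^R\|+\sqrt m\,L_{g,0}Z,\qquad\|v^R\|,\qquad\beta^{-1}\big(\beta\|v^R\|+2Z\big)^2. \tag{3.10}$$

In case (a), $K=\beta^4$. In case (b), $K=\beta^3$ and $p(x^0)=0$. Either way, $\delta=\mathcal O(\beta^{-1})$ by (3.4). Also $\|a^R\|_{L^2}\le\sqrt2\,\|a\|_{\rm av}$ for $a=r,v$. Theorems 3.1 and 3.2 therefore bound the expectation of each term in (3.10) by $C/\beta$, with $C$ independent of $K$.

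Take the least $K\ge\rho$ for which $\beta\ge C/\epsilon$. Then $\beta=\mathcal O(\epsilon^{-1})$. The method makes $K+1$ iterations and draws $(K+1)(\lceil\beta\rceil+2\lceil\beta^2\rceil)=\mathcal O(K\beta^2)$ samples, which gives (a) and (b). $\square$

**Remark 3.1.** The proof bounds the first two quantities in (2.1) by $\mathcal O(\beta^{-1})$ in $L^2$. It therefore also recovers the mean-square rates $\mathcal O(K^{-1/2})$ and $\mathcal O(K^{-2/3})$ of [5, Theorems 3.1, 3.3 and Corollaries 3.2, 3.4].

## 4 STEP from an infeasible initial point

Feasibility of $x^0$ served only to make $\Phi(x^0)=\mathcal O(1)$. We show that STEP reaches such a value of $\Phi$ in expectation within $\lceil\beta\rceil$ iterations. The contraction argument adapts the idea of [6] described in the introduction.

**Theorem 4.1.** *Theorem 3.3(b) holds for every $x^0\in X$, feasible or not.*

*Proof.* Theorem 3.1 and the bounds (3.10) do not require feasibility, so it suffices to show that $\mathbb E\|r^R\|=\mathcal O(\beta^{-1})$. We may assume $\beta\ge2$. Then $T:=\lceil\beta\rceil\le K/2$.

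*The violation contracts.* Rewrite (3.2) as $d^k=\beta\nabla p(x^k)+w^k+s^k$, where $w^k=e^k+\nabla\Gamma(x^k)+u^k$. The proof of Lemma 3.1 applies with $(\beta p,0,w^k)$ in place of $(Q,\Lambda,e^k)$. Together with the first inequality in (3.7), it gives
$$\nu\beta\|v^k\|\le\tfrac32\|d^k\|+\|w^k\|,\qquad\|d^k\|^2\le\tfrac{2\beta}\alpha\big(p(x^k)-p(x^{k+1})\big)+2\|w^k\|^2.$$
Put $\pi_k=\beta^2\,\mathbb E\|[g(x^k)]_+\|^2$. Since $\|w^k\|\le\|e^k\|+L_{h,0}L_{f,0}+G_\Lambda$, the first bound in (3.5) yields

$$\nu^2\pi_{k+1}\le\tfrac92\,\mathbb E\|d^k\|^2+\mathcal O(1),\qquad\mathbb E\|d^k\|^2\le\frac{\pi_k-\pi_{k+1}}{\alpha\beta}+\mathcal O(1). \tag{4.1}$$

Hence $\pi_{k+1}\le\frac\kappa{1+\kappa}\pi_k+\mathcal O(1)$, where $\kappa=9/(2\nu^2\alpha\beta)=\mathcal O(1)$. So $\pi_k=\mathcal O(1+\beta^2q^{2k})$ for some $q\in(0,1)$ independent of $K$. By (4.1), $\|d^k\|_{L^2}=\mathcal O(1+\beta q^k)$. With (3.3) and (3.5), this gives

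$$\sum_{k<T}\|d^k\|_{L^2}=\mathcal O(\beta),\qquad\sum_{k<T}\mathbb E\|r^k\|=\mathcal O(\beta). \tag{4.2}$$

*The state at time $T$ is bounded.* By (4.2) and $\alpha=\mathcal O(\beta^{-1})$, we have $\mathbb E\|x^T-x^0\|=\mathcal O(1)$. Also $\pi_T=\mathcal O(1+\beta^2q^{2\beta})=\mathcal O(1)$. Lipschitz continuity of $\Gamma$ and the subgradient inequality for $\Lambda$ at $x^T$ give
$$\mathbb E\,\Phi(x^T)\le\Gamma(x^0)+\Lambda(x^0)+(L_{h,0}L_{f,0}+G_\Lambda)\,\mathbb E\|x^T-x^0\|+\frac{\pi_T}{2\beta}=\mathcal O(1).$$
Step 1 implies $\|t^k\|_{L^2}\le\|t^{k-1}\|_{L^2}+\alpha L_{h,0}\|d^{k-1}\|_{L^2}+\eta\sigma_{h,0}$. Summing over $k=1,\dots,T$ and using (4.2) gives $\|t^T\|_{L^2}=\mathcal O(1)$.

*The remaining iterations.* Inequalities (3.3), (3.8) and (3.9) hold for each $k$ separately. We may therefore repeat the derivation of (3.4) and the proof of Theorem 3.2 with averages over $k=T,\dots,K$. The two initial terms become
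$$\frac{2(\mathbb E\,\Phi(x^T)-C^*)}{\alpha(K+1-T)}\qquad\text{and}\qquad\frac{\mathbb E\|t^T\|^2}{\eta(K+1-T)},$$
and both are $\mathcal O(\beta/K)=\mathcal O(\beta^{-2})$. Consequently $\sum_{k=T}^K\mathbb E\|r^k\|=\mathcal O(K/\beta)$. Adding the second bound in (4.2) and dividing by $K$ gives $\mathbb E\|r^R\|=\mathcal O(\beta^{-1})$. $\square$

**Remark 4.1.** This theorem bounds the first moment of the stationarity residual, as Definition 2.1 requires. We do not claim the mean-square stationarity rate $\mathcal O(K^{-2/3})$ for infeasible starts.

## 5 Conclusion

With the dual step $\rho/K$, the dual iterates of STEP are at most a constant times the average constraint violation. The nonsingularity condition makes that average $\mathcal O(1/\beta)$ before any fine estimate is needed. The complexity theorem of [5] then follows from one descent inequality for a fixed penalty function and one moving-average recursion. The same view shows that the better complexity bounds need no preliminary feasibility phase.

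## References

[1] A. Alacaoglu and S. J. Wright. Complexity of single loop algorithms for nonlinear programming with stochastic objective and constraints. *arXiv:2311.00678*, 2023.

[2] R. Bollapragada and Y. Kumar. Stochastic augmented Lagrangian framework with second-order convergence guarantees for nonconvex expectation-constrained optimization. *arXiv:2609.27329*, 2026.

[3] F. E. Curtis, L. Guo, and D. P. Robinson. A stochastic quadratic penalty method for constrained optimization. *arXiv:2612.33247*, 2026.

[4] S. Ghadimi, G. Lan, and H. Zhang. Mini-batch stochastic approximation methods for nonconvex stochastic composite optimization. *Math. Program.*, 155:267–305, 2016.

[5] L. Jin and X. Wang. Stochastic nested primal-dual method for nonconvex constrained composition optimization. *Math. Comp.*, 2025. Preprint first posted at *optimization-online.org*, 2022.

[6] Z. Lu, S. Mei, and Y. Xiao. Variance-reduced first-order methods for deterministically constrained stochastic nonconvex optimization with strong convergence guarantees. *arXiv:2409.09906*, 2024.

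[7] M. F. Sahin, A. Eftekhari, A. Alacaoglu, F. Latorre, and V. Cevher. An inexact augmented Lagrangian framework for nonconvex optimization with nonlinear constraints. *NeurIPS*, 2019.

[8] Q. Shi, X. Wang, and H. Wang. A momentum-based linearized augmented Lagrangian method for nonconvex constrained stochastic optimization. *Math. Oper. Res.*, 2026. DOI: 10.1287/moor.2022.0193.

[9] M. Wang, E. X. Fang, and H. Liu. Stochastic compositional gradient descent: Algorithms for minimizing compositions of expected-value functions. *Math. Program.*, 161:419–449, 2017.
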